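# On the Hardness of Training Deep Binary Networks of Fixed Width on One Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

In *discrete neural network training (D-NNT)*, every parameter is chosen from a finite set. The lower bound of Doron-Arad for deep networks uses purpose-built activation functions, and it writes the hard instance into the graph and into the sets attached to the edges. Standard activations and non-adversarial quantization were left open.

We show that NP-hardness needs none of this freedom. For a fixed dimension and infinitely many fixed widths, it is NP-complete to decide whether a fully connected ReLU network of a given depth, with all weights in $\{-1,1\}$, can fit *one* data point. The same holds for $\{-1,0,1\}$, for every other symmetric quantization grid, and for linear and leaky ReLU networks. The proof shows that membership in the semigroup generated by all Hadamard matrices of one fixed order is NP-complete.

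## 1 Introduction

A quantized network usually repeats one layer many times, with one activation function and one small set of weights. Hardness proofs for training have much more freedom. Those known to us store the hard instance in a growing dataset, dimension or width, in an irregular graph, or in parameter sets that vary from edge to edge.

Doron-Arad (2025) proposed to isolate depth as a source of hardness by fixing the dimension and the dataset size. His discussion leads to three questions. (i) Is such a lower bound possible for ReLU or linear activations? (ii) Does it survive when the quantization is not chosen by an adversary? (iii) Can the width be fixed too, so that only the number of identical layers grows? We answer the three questions together, after defining the problem.

### 1.1 Uniform D-NNT

Fix a dimension $d$, a width $k$, a finite weight set $\mathcal W\subset\mathbb Q$, and a finite bias set $\mathcal B\subset\mathbb Q$ containing $0$. Fix a rational $\alpha\in[-1,1]$, and let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha t$ for $t<0$. This includes ReLU, leaky ReLU and the identity.

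**Input:** A depth $L$ in unary and one data point $(x,y)\in\mathbb Q^d\times\mathbb Q^d$ in binary.

**The Model:** There are $L$ fully connected layers $u\mapsto\sigma(W_tu+b_t)$, and every hidden layer has $k$ neurons. All weights lie in $\mathcal W$ and all biases in $\mathcal B$. The activation of the last layer may be omitted.

**Objective:** Decide whether some parameters map $x$ to $y$. This is D-NNT with the squared loss and error margin $0$.

**Motivation:** If the parameter sets may vary, a path with bias sets $\{0,a_i\}$ already encodes subset sum. In the uniform problem, a reduction cannot address any particular layer. It chooses only $L$ and $2d$ numbers. For bounded $L$ there are finitely many models, and the problem is trivial.

### 1.2 Our Results

Throughout the paper,
$$p=\frac{3^{43}+1}{4}=82064241848634269407,\qquad d=128p .$$
The number $p$ is prime (Dubner and Granlund 2000). Call $\mathcal W$ *balanced* if $\max\mathcal W=-\min\mathcal W>0$. Examples are $\{-1,1\}$, $\{-1,0,1\}$ and $\{-127,\dots,127\}$.

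**Theorem 1.1.** *Let $k=\lambda d$, where $\lambda$ is a positive integer not divisible by $p$. For every balanced $\mathcal W$ and all $\mathcal B$ and $\sigma$ as above, uniform D-NNT is NP-complete. A 3-SAT formula with $n$ clauses reduces to an instance of depth $O(n\log n)$.*

Exhaustive search examines $2^{O(L)}$ models. By the theorem, a running time of $2^{o(L/\log L)}$ times a polynomial would solve 3-SAT in time $2^{o(n)}$.

A *Hadamard matrix* of order $d$ is a $\pm1$ matrix $W$ with $WW^T=dI$.

**Theorem 1.2.** *It is NP-complete to decide whether a $d\times d$ integer matrix is a product of Hadamard matrices.*

Both results follow from one reduction.

**Theorem 1.3.** *Given a 3-SAT formula with $n$ clauses, one can compute in polynomial time a number $L=O(n\log n)$ and a matrix $A\in\mathbb Z^{d\times d}$ with $AA^T=d^LI$ such that the following hold.*

*(a) If the formula is satisfiable, then $A$ is a product of $L$ Hadamard matrices.*

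*(b) Let $p\nmid\lambda$. If $\lambda^{L-1}A=W_L\cdots W_1$ for real matrices with entries in $[-1,1]$ and all inner dimensions equal to $\lambda d$, then the formula is satisfiable.*

The determinant of the target is as large as possible, which for $\lambda=1$ forces every layer to be Hadamard. Arithmetic modulo $p$ then determines the layers one at a time, except for occasional choices on a 32-dimensional subspace. These choices encode the formula.

### 1.3 Discussion

**Limits of Improvement:** For our activations the problem lies in NP. Hence no lower bound beyond NP, of the kind stated in Theorem 1.1 of Doron-Arad (2025), is possible here. For ReLU with integer parameters and data, dynamic programming over the layers takes time $L\cdot M^{O(k)}$, where $M$ bounds all neuron values. So superpolynomial numbers are necessary at fixed width, unless P = NP.

**Over-Parametrization and Approximation:** The depth in Theorem 1.1 does not depend on $k$, and the reduction stays polynomial if $k$ is given in unary. The hardness therefore persists at widths much larger than the depth. Since the error margin is $0$, it also excludes every multiplicative approximation of the loss.

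**Continuous Weights:** Part (b) allows real entries. Thus it is NP-hard to fit $d$ data points with a linear network of width $d$, no biases, and weights clipped to $[-1,1]$. Without clipping, this is a linear system.

**Limitations:** The dimension $d\approx10^{22}$ is enormous, so the results concern worst-case complexity only. We leave open small dimensions, a single output, the remaining widths, and unbalanced sets such as $\{0,1\}$.

### 1.4 Previous Work

Training with binary weights has long been known to be NP-hard when the dimension and dataset grow (Pitt and Valiant 1988; see also Date et al. 2020). Doron-Arad (2025) proves NP-hardness for one data point, using unbounded width and a different weight set on each edge. Ganian, Sommer, and Sorge (2026) restrict both parameters and data to finite integer domains. They obtain hardness on very restricted architectures, and fixed-parameter tractability in the width together with the input and output dimensions. Our data point is not quantized. Doron-Arad and Mossel (2026) allow rational weights of polynomial bit length, and show #P-hardness for polynomial activations and NP-completeness for piecewise-linear ones.

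In group theory, Myasnikov, Nikolaev, and Ushakov (2015) show that bounded submonoid membership is NP-complete in $F_2\times F_2$, and hence in $GL_4(\mathbb Z)$. Lohrey and Zetzsche (2015) deduce the same for subset sum in $F_2\times F_2$. Our Lemma 3.3 is a variant of these results with a size bound, using the classical view of a free group as a stack. Their generators are designed for the reduction. Our difficulty is that *every* matrix with small entries is available at every step.

We borrow several tools. Ping-pong over a local field is due to Tits (1972). The generators in Lemma 3.4 are those of Amy, Glaudell, and Ross (2020), and its part (i) is a switching operation (Orrick 2008). Our layers are generalized tensor products (Diţă 2004) of Paley (1933) matrices, analyzed by character sums as in Graham and Spencer (1971). Recovering factors from divisibility is standard in exact circuit synthesis (Kliuchnikov, Maslov, and Mosca 2013).

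**Organization:** Section 2 fixes notation. Section 3 gives a hard problem in dimension 32, and Section 4 constructs the layers. Section 5 proves Theorem 1.3, and Section 6 derives Theorems 1.1 and 1.2.

## 2 Preliminaries

**Notations.** Put $q=3^{43}$, $m=q/3$ and $a=q+1=4p$, so that $d=32a$. Note that $p>2^{66}$. A rational is *$p$-integral* if its denominator is prime to $p$. We write $u\equiv0$ if $u/p$ has $p$-integral entries. A *sign vector* has all entries $\pm1$. Let $S$ be the Sylvester Hadamard matrix of order 32.

**Character Sums.** Let $\chi$ be the quadratic character of $\mathbb F_q$, so $\chi(-1)=-1$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_3$.

**Theorem 2.1** (Weil; Schmidt 1976, Chapter II, Theorems 2C′ and 2G). *If $f\in\mathbb F_q[Y]$ is not a constant multiple of a square, then for every $c\in\mathbb F_q$,*
$$\Big|\sum_{y\in\mathbb F_q}\chi(f(y))\,e^{2\pi i\,\mathrm{Tr}(cy)/3}\Big|\le(\deg f)\sqrt q .$$

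## 3 A Hard Problem in Dimension 32

**Definition 3.1.** Let $\mathcal G$ be the set of matrices $B'B/32$, where $B,B'$ are Hadamard of order 32. A *pattern* is a word over $\mathcal G$ and a symbol $*$, called a *slot*. A *filling* assigns an orthogonal matrix to each slot. Its *value* is the resulting product.

This section proves the following lemma.

**Lemma 3.2.** *Fix a finite set $\mathcal F$ of rational orthogonal $32\times32$ matrices. A formula with $n$ clauses can be turned in polynomial time into a pattern of length $O(n\log n)$ such that:*

*(a) if the formula is satisfiable, some filling by signed permutation matrices has value $I$;*

*(b) if some filling from $\mathcal F$ has value $I$, the formula is satisfiable.*

*The leftmost letter is a slot, and no two slots are adjacent.*

Let $\Phi$ be the free product of three groups of order two, with generators $r_0,r_1,r_2$, and put $\zeta=r_1r_2$. A *program* is a word over the twelve generators of $\Phi^4$ and $*$. A *solution* replaces each slot by $1$ or by $\tau=(r_0,r_0,r_0,r_0)$ so that the product is $1$.

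**Lemma 3.3.** *A formula with $n$ clauses can be turned in polynomial time into a program of length $O(n\log n)$ that has a solution if and only if the formula is satisfiable. Every solution uses $\tau$ an even number of times.*

*Proof.* We start with the standard reduction to exact cover. The universe consists of the variables, the clauses and the literal occurrences. For each variable and truth value, one set contains the variable and the occurrences that this value falsifies. For each occurrence $o$ in a clause $C$, add $\{C,o\}$ and $\{o\}$. The total size is $O(n)$. Number the universe $1,\dots,U$.

Consider the following schedule on three stacks. Each operation belongs to one set $X$ and touches each stack at most once.

1. For each set $X$, perform $|X|$ operations, pushing the pairs $(X,u)$, $u\in X$, on stack 1. Link consecutive operations of $X$ by an extra token, which the first pushes and the second pops, alternately on stacks 2 and 3.
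2. Sort stack 1 by $u$ with binary radix sort. Each pass moves all pairs to stacks 2 and 3 and then back, one move per operation.
3. Pop all pairs from stack 1, in increasing order of $u$.

There are $O(n\log n)$ operations. Number the pushes on each stack consecutively, and let $J$ be their number on stack 2. Let $F$ be the free group on $x_1,x_2,\dots$, and give operation $i$ an element $g_i\in F^3$ as follows. Push number $j$ on a stack contributes $x_j$ to that coordinate, and the matching pop contributes $x_j^{-1}$. In the last phase, popping $(X,u)$ also contributes $x_{J+u}$ to coordinate 2. Consider
$$\prod_i g_i^{\varepsilon_i}=g:=(1,\;x_{J+1}\cdots x_{J+U},\;1),\qquad\varepsilon_i\in\{0,1\}.\tag{1}$$
Selecting the operations of an exact cover solves (1), because the selected pushes and pops are well nested. Conversely, in a solution the exponent sums force a push and its pop to have the same $\varepsilon_i$. Hence all operations of a set agree. The exponent sum of $x_{J+u}$ then says that $u$ is covered exactly once.

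The involutions $t_j=\zeta^jr_0\zeta^{-j}$ generate their free product, so we may take $x_j=t_{2j}t_{2j+1}$. Write $(1,g_i)=\tau_i\tau_i'$ in $\Phi^4$, where every coordinate of both factors is some $t_j$ and both have first coordinate $t_i$. Where $g_i$ is trivial, both use the most recent index of that coordinate (initially $0$). In the equation
$$\Big(\prod_i\tau_i^{\varepsilon_i}\,\tau_i'^{\,\varepsilon_i'}\Big)(1,g)^{-1}=1,$$
the first coordinate forces $\varepsilon_i=\varepsilon_i'$, and the other coordinates then give (1).

Each $\tau_i$ and $\tau_i'$ is a conjugate of $\tau$ by powers of $\zeta$. Writing this out and merging adjacent powers gives the program. Its length is linear in the number of operations plus the total variation of the indices. Each stack is used in batches, in which it is filled and then emptied. So this variation is $O(n\log n)$. ∎

Let $\Gamma_n\subset O(n)$ be generated by the signed permutation matrices and the reflections in vectors with four entries $1/2$ and all others $0$.

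**Lemma 3.4.**

*(i) The generators of $\Gamma_{32}$ lie in $\mathcal G$.*

*(ii) $\Phi$ embeds in $\Gamma_5$ so that $r_0$ is a diagonal reflection and $\zeta$ has eigenvalues $\mu,\mu^{-1},1,1,1$, where $\mu+\mu^{-1}=1/4$.*

*(iii) For $n\ge5$, the group $\Gamma_n\cap SO(n)$ is dense in $SO(n)$.*

*Proof.* (i) It suffices to find a Hadamard $B$ with $gB$ Hadamard, since $g=(gB)B^T/32$. For a signed permutation $g$, any $B$ works. For a reflection, permute the rows of $S$ so that the four affected rows have entrywise product $1$. In each column these four entries sum to $0$ or $\pm4$, so the reflection fixes or negates them.

(ii) Take three distinct vectors $u_0,u_1,u_2\in\mathbb R^5$ of the stated form. Their inner products are $3/4$, so they are linearly independent. On $\sum c_ju_j$, the reflection $r_i$ in $u_i$ replaces $c_i$ by $-c_i-\frac32\sum_{j\ne i}c_j$. Suppose that some $c_j$ with $j\ne i$ has strictly largest 2-adic absolute value. Then the new $c_i$ is strictly largest, with twice that value. Hence a nonempty reduced word does not fix $u_j$ if its first applied letter is not $r_j$.

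The product $\zeta$ is a plane rotation by an angle with cosine $2(3/4)^2-1=1/8$. Finally, $r_0$ maps a coordinate vector to $u_0$ up to signs of entries. So a conjugation in $\Gamma_5$ makes $r_0$ diagonal.

(iii) The closure of $\Gamma_n$ is an infinite compact Lie group. Its Lie algebra is nonzero and invariant under signed permutations. Sign changes act on the matrices $E_{ij}-E_{ji}$ by distinct characters, and permutations act on them transitively up to sign. So the Lie algebra is $\mathfrak{so}(n)$. ∎

**Lemma 3.5.** *Let $z$ be an invertible diagonalizable matrix over a field with an absolute value. Suppose that it has a simple eigenvalue of strictly largest absolute value, with left and right eigenvectors $\eta$ and $\xi$. Let $\mathcal Y$ be a finite set of invertible matrices with $\eta y\xi\ne0$ for all $y\in\mathcal Y$. Then the following holds for all large $N$, uniformly in $s$. If $y_1,\dots,y_s\in\mathcal Y$ and $\eta z^Ny_1\cdots z^Ny_s$ is a multiple of $\eta$, then so is every $\eta y_i$.*

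*Proof.* Use an eigenbasis with $\eta=(1,0,\dots,0)$. Call a row vector *$\delta$-close* if it is a nonzero multiple of $(1,u)$ with $\|u\|_\infty\le\delta$. By continuity there are $\delta,C>0$ such that, for every $\delta$-close $\eta'$ and every $y\in\mathcal Y$:

- $\eta'y$ is $C$-close;
- $\eta'y$ is a multiple of $\eta$ only if $\eta y$ is.

For large $N$, the matrix $z^N$ maps $C$-close vectors to $\delta$-close ones. By induction, $\eta z^Ny_1\cdots y_{s-1}z^N$ is $\delta$-close. Hence $\eta y_s$ is a multiple of $\eta$. Remove $z^Ny_s$ and repeat. ∎

**Proof of Lemma 3.2:** Write $\mathbb R^{32}=\mathbb R^5\oplus\mathbb R^5\oplus(\mathbb R^5)^4\oplus\mathbb R^2$. Let $\Phi^4$ act on the third summand and fix the others. Put
$$\hat\tau=I\oplus(-I)\oplus\tau\oplus I,\qquad z=\zeta^2\oplus\zeta\oplus I\oplus I .$$
Then $z$ commutes with $\hat\tau$ and with $\Phi^4$. The eigenspaces $V_+$ and $V_-$ of $\hat\tau$ are coordinate subspaces of dimensions 23 and 9.

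Extend the 2-adic absolute value to $\mathbb Q(\mu)\subset\mathbb C$ so that $|\mu|_2=4$. Let $\xi_+$ and $\xi_-$ be eigenvectors of $z$ over this field for $\mu^2$ and $\mu$. They lie in the complexifications of $V_+$ and $V_-$. Their conjugate transposes $\xi_\pm^*$ are the corresponding left eigenvectors.

We choose $c\in\Gamma_{32}\cap(SO(V_+)\times SO(V_-))$ such that, for each $v\in\mathcal F$ and each sign:

1. if the compression of $v$ to $V_\pm$ is nonzero, then $\xi_\pm^*cvc^{-1}\xi_\pm\ne0$;
2. if $\xi_\pm$ is an eigenvector of $cvc^{-1}$, then $v$ acts on $V_\pm$ as a scalar.

To see that $c$ exists, let it range over $SO(V_+)\times SO(V_-)$. Up to scale, $c^{-1}\xi_\pm$ ranges over all $e+if$ with $e,f\in V_\pm$ orthonormal. If condition 1 always failed, the compression would be symmetric and satisfy $e^Tve+f^Tvf=0$ for all such pairs. It would then be zero. If condition 2 always failed, $v$ would preserve every plane in $V_\pm$, hence every line, and would be a scalar there. So each condition fails only on a proper algebraic subset of a connected group. Lemma 3.4(iii) now supplies $c$.

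Let $y_1\cdots y_s$ be the program of Lemma 3.3, with each slot replaced by $c*c^{-1}$. For a large constant $N$, the pattern is
$$z^Ny_1\cdots z^Ny_s\,z^{-sN},$$
spelled over $\mathcal G$ by Lemma 3.4(i). Both $c$ and $N$ depend only on $\mathcal F$, so the length is $O(s)$. A solution of the program gives a filling by $I$ and an even number of copies of $\hat\tau$. Its value is $I$, which proves (a).

For (b), take a filling from $\mathcal F$ with value $I$. Since $\dim V_+>16$, every $v\in\mathcal F$ has a nonzero compression to $V_+$. Apply Lemma 3.5 with $\xi=\xi_+$, and with $\mathcal Y$ consisting of $c\mathcal Fc^{-1}$ and the twelve generators. As the $y_i$ are real orthogonal, $\xi_+$ is an eigenvector of each of them. By condition 2, every slot is filled by a matrix that is scalar on $V_+$.

Such a matrix preserves $V_-$, so its compression to $V_-$ is nonzero. Also, all $y_i$ now preserve the first summand. On its orthogonal complement, $\mu$ is the simple dominant eigenvalue of $z$. A second application of Lemma 3.5 there shows that the filling is scalar on $V_-$ too.

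So every slot holds $\pm I$ or $\pm\hat\tau$, and $y_1\cdots y_s=I$. The first summand shows that the signs multiply to $1$. The third summand then gives a solution of the program.

Finally, rotate the pattern cyclically and insert identity letters where needed. This arranges the slots as claimed and does not affect whether a value is $I$. ∎

## 4 Rigid Hadamard Matrices

**The Paley Matrix.** Let $\Omega=\{\infty\}\cup\mathbb F_q$. The Paley Hadamard matrix $H$ has an all-ones row $\infty$, and for $x,y\in\mathbb F_q$ it has $H(x,\infty)=-1$ and $H(x,y)=\chi(y-x)+[x=y]$.

For $i\in\mathbb F_3$, let $C_i=\{y:\mathrm{Tr}\,y=i\}$, a set of size $m$. Let $\mathcal V\subset\mathbb R^\Omega$ consist of the vectors that are constant on each $C_i$. We write them as $u=(u_\infty;u_0,u_1,u_2)$, so that $\langle u,u'\rangle=u_\infty u'_\infty+m\sum u_iu_i'$. Put $G=\sum_{y\in C_1}\chi(y)$. Since $\chi$ is odd, its sums over $C_0$ and $C_2$ are $0$ and $-G$. Hence $H$ preserves $\mathcal V$, with
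$$(Hu)_\infty=u_\infty+m\sum_iu_i,\qquad(Hu)_i=-u_\infty+u_i+G(u_{i+1}-u_{i-1}).\tag{2}$$
Comparing norms for $u=(0;1,0,0)$ gives $G^2=m$, so $|G|=3^{21}$.

A *class map* is a signed permutation matrix on $\Omega$ that fixes $e_\infty$ and permutes the indicators of the $C_i$ up to sign. We have $H^T=2I-H=\nu H\nu$, where $\nu$ is the class map with $\nu e_y=-e_{-y}$.

**Layers.** Choose $\theta_1,\dots,\theta_{32}\in\mathbb F_q$ such that each $\theta_j(\theta_j-1)$ is a nonsquare and the numbers $c_j=(1-\theta_j)/\theta_j^3$ are distinct. This is possible because there are $(q-1)/2$ candidates and each ratio occurs at most three times. The map
$$\phi_j(y)=\theta_j^3y^3+(1-\theta_j)y$$
is additive, has no nonzero root, and preserves the trace. So it permutes each $C_i$. Put $\phi_j(\infty)=\infty$.

Index $\mathbb R^d=\mathbb R^{32}\otimes\mathbb R^\Omega$ by $[32]\times\Omega$. The indices $(j,\infty)$ are *ports*, the other indices are *ordinary*, and the sets $\{j\}\times C_i$ are *cells*. Let $\mathcal E=\mathbb R^{32}\otimes\mathcal V$ be the space of vectors that are constant on cells. For $w\in\mathbb R^d$, let $w_\infty\in\mathbb R^{32}$ be its port part, and let $w^\circ=w-w_\infty\otimes e_\infty$. If $w$ is a sign vector, we call $w^\circ$ a *truncated sign vector*.

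For a Hadamard matrix $B$ of order 32, define
$$Q_B\big((j,x),(l,y)\big)=B(j,l)\,H(x,\phi_j(y)).$$
Its rows are orthogonal, so it is Hadamard. Let $M=\beta H\beta'$ with class maps $\beta,\beta'$. A *layer of type $(B,M)$* is a matrix
$$P=\Pi\,(I\otimes\beta)\,Q_B\,(I\otimes\beta'),$$
where the permutation $\Pi$ preserves every cell and every port. It is Hadamard, it preserves $\mathcal E$ and $\mathcal E^\perp$, and it acts on $\mathcal E$ as $B\otimes M$. We write $h_i=P^Te_i$ for its rows.

**Lemma 4.1.** *The entrywise product of one to four distinct ordinary rows of a layer has average at most $2^{-28}$ in absolute value on every cell.*

*Proof.* It suffices to treat $Q_B$. On a cell, row $(j,x)$ agrees with $\pm\chi(y^3+c_jy-x/\theta_j^3)$ except at one point at most. Distinct rows give distinct cubics. Each cubic has three distinct roots with sum zero. Two cubics share at most one root, because their difference has degree at most one.

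Suppose that a product of at most four of these cubics is a constant times a square. Then every root of every factor is shared. So there are four factors, and the three roots of factor $i$ are its common roots $z_{il}$ with the factors $l\ne i$. Add the root sums of factors 1 and 2, and subtract those of factors 3 and 4. This gives $z_{12}=z_{34}$. That root is common to all four factors, so $z_{12}=z_{13}$, a contradiction.

Expand the indicator of $C_i$ in additive characters and apply Theorem 2.1. The average is at most $(12\sqrt q+4)/m\le37/3^{21}<2^{-28}$. ∎

**Lemma 4.2.** *Let $P$ be a layer and $w$ a truncated sign vector. If $Pw$ is constant modulo $p$ on every cell, then $w\in\mathcal E$ or $w=\pm h_i^\circ$ for an ordinary $i$.*

*Proof.* The vector $u=Pw/2$ is integral, and $\|u\|\le d/2$. Let $u'\in\mathcal E$ agree with $u$ on the ports and equal its least absolute residue modulo $p$ on each cell. Then $(u-u')/p$ is integral and has norm at most $2\|u\|/p\le128$. Since $w=2P^Tu/d$, we get
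$$w=e+\sum_{i\text{ ordinary}}\gamma_ih_i,\qquad e\in\mathcal E,\quad\gamma_i\in\tfrac1{64}\mathbb Z,\quad\|\gamma\|_2\le2 .$$
At most $2^{14}$ coefficients are nonzero, and $\|\gamma\|_1\le256$.

Fix a cell, and let $\epsilon$ be the value of $e$ on it. Averaging $w$ gives $|\epsilon|\le2$. On this cell,
$$0=w^2-1=(\epsilon^2-1+\|\gamma\|_2^2)+2\epsilon\sum_i\gamma_ih_i+2\sum_{i<l}\gamma_i\gamma_lh_ih_l .$$
Suppose that at least two coefficients are nonzero, and let $\gamma_1,\gamma_2$ be the two largest in absolute value. Multiply by $h_1h_2$ and average. Lemma 4.1 applies to every term except $2\gamma_1\gamma_2$, so
$$2|\gamma_1\gamma_2|\le2^{-28}\big(7+1024+2\cdot2^{27}|\gamma_1\gamma_2|\big)\le2^{-17}+|\gamma_1\gamma_2| .$$
This contradicts $|\gamma_1\gamma_2|\ge2^{-12}$.

If no coefficient is nonzero, then $w\in\mathcal E$. If only $\gamma_i$ is nonzero, note that $h_i$ takes both signs on each cell. So $\epsilon\pm\gamma_i\in\{-1,1\}$, which gives $\epsilon=0$ and $\gamma_i=\pm1$. ∎

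**Lemma 4.3.** *For any layers $P,P'$ there is a permutation $\Pi$, preserving every cell and port, such that $P'\Pi Px\equiv0$ implies $Px\equiv0$ for all $p$-integral $x\in\mathcal E^\perp$.*

*Proof.* Work modulo $p$. Let $U$ consist of the vectors $Px$ as in the statement, and let $U'=\ker P'$. The inner product vanishes on $U$, since $P^TP=dI$. It also vanishes on $U'$: if $P'x=py$ over the integers, then $x=P'^Ty/128$, so $U'$ lies in the image of $P'^T$.

Choose $\Pi$ to minimize $\dim(\Pi U\cap U')$, and suppose that this intersection contains $f\ne0$. The vector $f$ vanishes on the ports and sums to zero on every cell. As $p\nmid m$, some cell contains indices $i,l$ with $f_i\ne f_l$. Put $n=e_i-e_l$, and let $s=I-nn^T$ be the transposition.

If $u\in\Pi U$ and $su\in U'$, then $0=\langle su,f\rangle=-\langle u,n\rangle\langle n,f\rangle$. So $u\perp n$ and $su=u$. Hence $s\Pi U\cap U'\subseteq\Pi U\cap U'\cap n^\perp$, which excludes $f$. This contradicts minimality. ∎

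## 5 Proof of Theorem 1.3

Let $\mathcal F$ consist of the orthogonal matrices $v$ such that, for some Hadamard $B$ of order 32, all entries of $Bv$ are rationals with denominator at most $2^{49}$. This set is finite, and its members are $p$-integral. Take the pattern of Lemma 3.2.

### The Construction

Fix class maps $\omega,\kappa,\rho$ that send $(u_\infty;u_0,u_1,u_2)$, respectively, to
$$(u_\infty;u_0,u_1,-u_2),\qquad(u_\infty;u_0,u_2,u_1),\qquad(u_\infty;-u_1,-u_0,u_2).$$
A *round* consists of two layers, the first with $M=H\Delta$ and the second with $M=\kappa\Delta H^T\rho$. In a *fixed round* $\Delta=\omega$, and in a *slot round* $\Delta=I$. Read the pattern from right to left and list types $(B_1,M_1),\dots,(B_L,M_L)$ as follows.

- A letter $B'B/32$ gives two fixed rounds, whose matrices $B_t$ are $S,B,B',S^T$ in this order.
- A slot other than the leftmost gives a slot round, with matrices $S,S^T$.
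- The leftmost slot gives one last layer, of type $(S,H)$.

The *slot times* are $L$ and the indices of the first layers of slot rounds. Note that $L=O(n\log n)$, and that every slot round is followed by a fixed round.

Choose layers $P_t$ of these types so that $P_{t+1}P_tx\equiv0$ implies $P_tx\equiv0$ for $p$-integral $x\in\mathcal E^\perp$. Lemma 4.3 allows this. Permuting the rows of $P_{t+1}$ does not change its kernel, so $P_t$ can be read from a fixed table indexed by two consecutive types. Put $T_t=P_L\cdots P_{t+1}$.

**Lemma 5.1.** *If $t$ is a slot time, then $M_t\cdots M_1\mathbf 1$ is a multiple of $e_\infty$. If $0\le t<L$ is not a slot time, then $M_L\cdots M_{t+1}e_\infty\not\equiv0$.*

*Proof.* On $\mathcal V$, the map $\rho$ is the reflection in $n=(0;1,1,0)$. By (2),
$$\psi:=H^Tn=(-2m;\,1-G,\,1+G,\,0).$$
Since $\omega\psi=\psi$, both kinds of round act on $\mathcal V$ as
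$$Ru=\kappa\big(au-\langle\psi,u\rangle\psi/m\big).$$
We have $\langle\psi,\mathbf 1\rangle=0$, so $R\mathbf 1=a\mathbf 1$. Together with $H\mathbf 1=ae_\infty$, this proves the first claim.

Direct computation gives
$$\langle\psi,e_\infty\rangle=-2m,\qquad\langle\psi,\kappa\omega\mathbf 1\rangle=-2m(1+G),\qquad\langle\psi,\kappa\psi\rangle=ma+2mG(G-1).$$
None of these is divisible by $p$. By the third identity, $R$ preserves the property $\langle\psi,u\rangle\not\equiv0$. That property implies $Hu\not\equiv0$, because $\langle n,Hu\rangle=\langle\psi,u\rangle$. For even $t$, apply this to $u=e_\infty$. An odd non-slot time $t$ is the middle of a fixed round, and we apply it to $u=M_{t+1}e_\infty=\kappa\omega\mathbf 1$. ∎

For $v\in O(32)$ and nonzero $u\in\mathcal V$, put $v[u]=I+(v-I)\otimes\pi_u$, where $\pi_u$ is the orthogonal projection onto $u$. Write $\hat v=v[e_\infty]$. This matrix acts as $v$ on the ports and fixes the other coordinates. For a layer of type $(B,M)$ we have
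$$P\,v[u]=(BvB^{-1})[Mu]\,P.\tag{3}$$

Describe a filling by matrices $v_t$ at the slot times, and set $v_t=I$ at all other times. If its value is $V$, then by construction
$$v_LB_L\cdots v_1B_1=32^{(L-1)/2}\,VS.$$
Let $V_0$ be the value when every slot holds $I$, and define
$$A=\hat V_0^{-1}P_L\cdots P_1 .$$
Then $AA^T=d^LI$. The ordinary rows of $A$ are those of $P_L\cdots P_1$, and its port rows form $32^{(L-1)/2}S\otimes(e_\infty^TM_L\cdots M_1)$. So $A$ is integral, and it is computable in polynomial time. By (3) and Lemma 5.1, every filling satisfies
$$\hat v_LP_L\cdots\hat v_1P_1=\hat VA.\tag{4}$$
If the $v_t$ are signed permutations, each $\hat v_tP_t$ is Hadamard. With Lemma 3.2(a), this proves part (a).

### Recovering a Filling

**Lemma 5.2.** *Let $t<L$ and $T_tw\equiv0$. Suppose that $w\in\varepsilon+\mathcal E$ for a truncated sign vector $\varepsilon$. Then $\varepsilon\in\mathcal E$, or $\varepsilon=\pm h_i^\circ$ for an ordinary row $h_i$ of $P_{t+1}$.*

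*Proof.* The orthogonal projection onto $\mathcal E^\perp$ is $p$-integral and commutes with all layers. So the common projection $x$ of $w$ and $\varepsilon$ is $p$-integral and satisfies $T_tx\equiv0$. By the choice of the layers, we may remove $P_L,\dots,P_{t+2}$ in turn and get $P_{t+1}x\equiv0$. Lemma 4.2 now applies to $\varepsilon$. ∎

Assume from now on the factorization in part (b). Put $\lambda_0=\lambda_L=1$, and $\lambda_t=\lambda$ otherwise.

**Lemma 5.3.** *There are $\lambda_td\times d$ matrices $F_t$ with unit rows and $F_t^TF_t=\lambda_tI$ such that $F_0=I$, $F_L=d^{-L/2}A$, and $W_t=\sqrt d\,F_tF_{t-1}^T$. Each $W_t$ has entries $\pm1$.*

*Proof.* Let $X_t=W_t\cdots W_1$, which has rank $d$. Restrict $W_t$ to the column space of $X_{t-1}$. By the AM–GM inequality, the product of the singular values of this restriction is at most
$$(\|W_t\|_F^2/d)^{d/2}\le(\lambda_t\lambda_{t-1}d)^{d/2}.$$
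These bounds multiply to $|\det(\lambda^{L-1}A)|$, so all are attained. Hence $W_t$ has entries $\pm1$, is a multiple of an isometry on that column space, and vanishes on its orthogonal complement.

So a positive multiple $F_t$ of $X_t$ satisfies $F_t^TF_t=\lambda_tI$, and $W_t$ is a positive multiple of $F_tF_{t-1}^T$. Frobenius norms show that the factor is $\sqrt d$. The row norms of $W_t$ then show that $F_t$ has unit rows. ∎

For $s<L$, the integer matrix $W_L\cdots W_{s+1}$ equals $\lambda^{L-s-1}d^{-s/2}AF_s^T$. Since $p\nmid\lambda$, the vector $d^{-s/2}Af$ is $p$-integral for every row $f$ of $F_s$. This also holds for $s=L$.

Given a $p$-integral filling of the slots before time $t$, define the orthogonal matrix
$$U_t=d^{-t/2}P_t\hat v_{t-1}P_{t-1}\cdots\hat v_1P_1,\qquad U_0=I .$$
Fill the remaining slots with $I$. Then (4) reads $d^{t/2}T_tU_t=\hat VA$ with $V$ $p$-integral. Therefore
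$$T_t\big(\sqrt d\,U_tf\big)\equiv0\quad\text{for every row $f$ of }F_{t+1}.\tag{5}$$

Put $B_0=S$. Call a vector *$t$-basic* if it is $\pm e_i$ for an ordinary $i$, or $(B_ty/32)\otimes e_\infty$ for a sign vector $y$.

**Lemma 5.4.** *For every $t\le L$, the slots before time $t$ can be filled from $\mathcal F$ so that $U_tf$ is $t$-basic for every row $f$ of $F_t$.*

*Proof.* This holds for $t=0$. Assume it for some $t<L$. Write $P,B,M$ for the data of layer $t+1$, write $h_i$ for the rows of $P$, and put $\lambda'=\lambda_{t+1}$. Consider the vectors $w=\sqrt d\,U_tf$, where $f$ runs over the rows of $F_{t+1}$. They satisfy
$$\|w\|^2=d,\qquad\sum_www^T=\lambda'dI.\tag{6}$$

*Step 1: the entries of $w$.* The $t$-basic vectors coming from $F_t$ span $\mathbb R^d$, and each has inner product $\pm1$ with $w$. Hence $w^\circ$ is a truncated sign vector and $\|w_\infty\|^2=32$. Moreover, $w_\infty=B_tY^{-1}y'$ for an invertible $\pm1$ matrix $Y$ and a sign vector $y'$. A $\pm1$ determinant of order 32 is a multiple of $2^{31}$ of absolute value at most $2^{80}$. By Cramer's rule, $Dw_\infty$ is integral for some positive integer $D\le2^{49}$.

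*Step 2: the ordinary coordinates.* By (5) and Lemma 5.2, either $w\in\mathcal E$ or, after changing its sign, $w=h_i+\delta\otimes e_\infty$ for an ordinary $i$. In the second case, call $w$ a *copy* of $i$.

Let $i,l$ be distinct indices in one cell. Then $h_i-h_l\in\mathcal E^\perp$, and applying (6) to this vector gives
$$\sum_{\text{copies of }i}w-\sum_{\text{copies of }l}w=\lambda'(h_i-h_l).$$
Pairing with $h_i-h_{l'}$, for a third index $l'$ of the cell, shows that $i$ has exactly $\lambda'$ copies. The same equation then shows that the mean $\bar\delta_i$ of $\delta$ over the copies of $i$ depends only on the cell of $i$.

The sum of $w^\circ w^{\circ T}$ equals $\lambda'$ times the sum of $h_i^\circ h_i^{\circ T}$ over all rows. Cancel the copies. For the $32\lambda'$ remaining vectors, the sum is $32\lambda'I\otimes ss^T$, where $s$ is $M^Te_\infty$ with its entry at $\infty$ set to zero. So these vectors have $w^\circ=y\otimes s$ for sign vectors $y$, and the mean of $yy^T$ is $I$. In all cases,
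$$w=P^Te+\delta\otimes e_\infty\quad\text{for a $(t+1)$-basic vector }e.\tag{7}$$
Here $P^Te$ is a sign vector, so $\|\delta\|<12$ and $D\delta$ is integral.

*Step 3: $t$ is not a slot time.* Since $T_tP^T\equiv0$, equations (5) and (7) give
$$(B_L\cdots B_{t+1}\delta)\otimes(M_L\cdots M_{t+1}e_\infty)\equiv0 .$$
By Lemma 5.1, $\delta\equiv0$. As $\|D\delta\|<2^{53}<p$, we get $\delta=0$. Thus $U_{t+1}f=Pw/d=e$, as required.

*Step 4: $t$ is a slot time.* Then $Me_\infty=\mathbf 1$, and $P_{t+2}$ has type $(B',H\omega)$ for some $B'$. We first show that all copies of an index coincide. Let $\mathcal D\subseteq\mathbb R^{32}$ be spanned by the differences $\delta-\delta'$ between copies of a common index.

Consider the unit vectors $g=U_tf'$, where $f'$ runs over the rows of $F_{t+2}$. They satisfy $\sum gg^T=\lambda''I$ with $\lambda''=\lambda_{t+2}$, and $\langle w,g\rangle=\pm1$ for all $w$. For one difference, $\langle\delta-\delta',g_\infty\rangle\in\{0,\pm2\}$, and the squares of these numbers sum to at most $128\lambda''$. So at most $32\lambda''$ of them are nonzero. Taking a basis of $\mathcal D$ among the differences, all but $1024\lambda''$ of the vectors $g$ satisfy $g_\infty\perp\mathcal D$. Call these *good*.

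Let $g$ be good and put $z=Pg$. All copies of $i$ have the same inner product with $g$, namely
$$\varepsilon_i=z_i+\langle\bar\delta_i,g_\infty\rangle\in\{-1,1\}.\tag{8}$$
These numbers form a truncated sign vector $\varepsilon$, and $z\in\varepsilon+\mathcal E$ by Step 2. Equation (5) at time $t+1$, with $v_t=I$, gives $T_{t+1}z\equiv0$. By Lemma 5.2, $\varepsilon$ lies in $\mathcal E$ or is, up to sign, a truncated ordinary row of $P_{t+2}$.

For each $j\in[32]$, some good $g$ gives a row indexed by the cell $\{j\}\times C_0$. Otherwise $P_{t+2}Pg$ would be constant on that cell for every good $g$. Project the unit vectors $P_{t+2}Pg/d$ onto the space of zero-sum vectors supported on the cell. The squared norms sum to $\lambda''(m-1)$, yet at most $1024\lambda''$ of them would be nonzero, which is impossible.

Fix such a $g$ for each $j$. We show that these 32 vectors $g_\infty$ are linearly independent. Let $\Sigma=I\otimes\mathbf 1^T$. Since $M^T\mathbf 1=ae_\infty$, we have $\Sigma z=aBg_\infty$. So (8) gives
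$$\Sigma\varepsilon=\Lambda g_\infty-z_\infty$$
for a matrix $\Lambda$ independent of $g$. By (2), $H\omega\mathbf 1$ equals $2G$ on $C_0$. Hence $\Sigma\varepsilon$ is within distance $\sqrt{32}$ of $\pm2GB_j'$, where $B'_j$ is row $j$ of $B'$.

To bound $z_\infty$, pair $g$ with the vectors (7) that are not copies. This gives $|\langle y,B^Tz_\infty/32\rangle|\le13$. The mean of $yy^T$ is $I$, so $\|z_\infty\|\le13\sqrt{32}$. Thus the 32 vectors $\Lambda g_\infty$ lie within distance 80 of the orthogonal vectors $\pm2GB'_j$, whose lengths exceed $10^{10}$. They are therefore independent, and so are the $g_\infty$. It follows that $\mathcal D=0$.

Now each ordinary $i$ has a single copy $w_i$, repeated $\lambda'$ times. By (6), $w_i$ is orthogonal to all vectors $w$ other than these repetitions. Since $w_i^\circ=h_i^\circ$, the port parts of the $w_i$ and of the $h_i$ have the same Gram matrix. Hence $w_i=(P\hat v)^Te_i$ for one orthogonal $v$ and all ordinary $i$.

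The port part of $h_{(j,x)}$ is, up to sign, row $j$ of $B$. So the rows of $Bv$ are of the form $\pm w_\infty$, and $v\in\mathcal F$ by Step 1. Each remaining $w$ is orthogonal to all $w_i$, so it is a combination of the port rows of $P\hat v$. Its ordinary coordinates then show that $w=(P\hat v)^Te$, with $e$ as in (7). Setting $v_t=v$ gives $U_{t+1}f=e$ for every row $f$. ∎

**Proof of Theorem 1.3(b):** Apply Lemma 5.4 with $t=L$. Let $V$ be the value of the resulting filling when the leftmost slot holds $I$. By (4), $U_L=\hat VF_L$, so $U_L$ maps row $i$ of $F_L$ to $\hat Ve_i$. These vectors are $L$-basic, and hence $32V$ is integral. Thus $V^{-1}=V^T\in\mathcal F$. Placing $V^{-1}$ in the leftmost slot gives a filling from $\mathcal F$ with value $I$. By Lemma 3.2(b), the formula is satisfiable. ∎

## 6 Proofs of Theorems 1.1 and 1.2

**Proof of Theorem 1.2:** A product of $L$ Hadamard matrices satisfies $AA^T=d^LI$. So $L$ is determined by $A$ and is at most linear in its encoding size. Hence the problem is in NP. Hardness is Theorem 1.3 with $\lambda=1$. ∎

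**Proof of Theorem 1.1:** The parameters form a certificate, and all neuron values have polynomial bit length. So the problem is in NP.

For hardness, take $A$ and $L$ from Theorem 1.3. Put $R=\max\mathcal W$ and $A'=R^L\lambda^{L-1}A$. On any input $x$, the output of any network has the form $Jx+b$, where
$$J=D_LW_L\cdots D_1W_1,$$
the $D_t$ are diagonal with entries in $\{1,\alpha\}$, and $b$ collects the propagated biases. There is an integer $C=O(k)$, independent of $x$ and of the parameters, such that all entries of $J$, $b$ and $A'$ lie in $C^{-L}\mathbb Z\cap[-C^L,C^L]$. Define
$$N=3C^{2L},\qquad x=(N,N^2,\dots,N^d),\qquad y=EA'x,$$
where $E$ is a diagonal $\pm1$ matrix that makes $y$ nonnegative.

Suppose that the formula is satisfiable, and write $A$ as a product of $L$ Hadamard matrices. Repeat every hidden neuron $\lambda$ times and multiply all weights by $R$. This gives a linear network with weights $\pm R$ and zero biases that computes $A'$. Going through the layers in order, negate the incoming and outgoing weights of each neuron whose value on $x$ is negative. All values are now nonnegative, so $\sigma$ leaves them unchanged, and the output is $y$.

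Conversely, suppose that $Jx+b=y$. Each coordinate of $C^L\big((J-EA')x+b\big)$ is an integer polynomial evaluated at $N$, with coefficients smaller than $N$ in absolute value. It vanishes only if the polynomial is zero. Hence $J=EA'$, and
$$\lambda^{L-1}A=E\,(D_LW_L/R)\cdots(D_1W_1/R).$$
After absorbing $E$ into the leftmost factor, all $L$ factors have entries in $[-1,1]$. By Theorem 1.3(b), the formula is satisfiable. ∎
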